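\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sO}{\mathsf{O}}
\newcommand{\dna}{\delta_{\mathtt{batch}}}
\newcommand{\dset}{\delta_{\mathtt{set}}}
\newcommand{\dfirst}{\delta_{\mathtt{first}}}
\newcommand{\dlast}{\delta_{\mathtt{last}}}

\begin{document}

\title{Ordering, Tilting, and Swapping: Tight Bounds on the Cost of Order\\
for Pure DP and Bounded Range Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}
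\maketitle

\begin{abstract}
Systems for differential privacy (DP) often combine pure DP mechanisms with bounded range (BR) mechanisms, such as the exponential mechanism. Cesar and Rogers found that the optimal $(\eps_g,\delta)$ guarantee of such a system can depend on the order of the mechanisms. They also proved that the position of a single BR mechanism is irrelevant when all privacy parameters are equal, and they left unequal parameters open. In this work, we determine how much the order can change $\delta$ at a fixed $\eps_g$, in the worst case over parameters. With $k$ mechanisms, a fixed number $n\geq 1$ of which are BR, the largest ratio between two orders is $(\frac{n}{n+1})^{n+1}\ln k+O_n(1)$. In particular, moving one BR mechanism can multiply $\delta$ by $(\frac14-o(1))\ln k$, and this happens even when all parameters agree up to a factor $1+o(1)$. For general $n\geq1$, when the larger $\delta$ is at least $e^{-L}$ with $L\geq 2$, the largest ratio is $\Theta(\sqrt{\min\{n,L\}}+\ln\min\{k,L\})$. Both upper bounds hold even between an analyst who selects the order adaptively and one who is entirely non-adaptive. Lastly, we give five parameters for which an adaptively selected order leaks strictly more than every fixed order.
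\end{abstract}

\tableofcontents

\section{Introduction}

A privacy system that answers many queries needs a composition bound, which turns the guarantees of the individual answers into one overall $(\eps_g,\delta)$-DP guarantee. For pure DP mechanisms, the best such bound is known exactly \cite{KOV,MV}. It is the same for every order of the mechanisms, and the same whether or not the analyst selects them adaptively.

Exponential mechanisms \cite{MT} satisfy the stronger \emph{bounded range} (BR) condition of Durfee and Rogers \cite{DR}, and they behave differently. Dong, Durfee, and Rogers \cite{DDR} showed that adaptively selected BR mechanisms can leak strictly more than a batch of them. Cesar and Rogers \cite{CR} then considered systems that offer both kinds of mechanism, as one does for top-$k$ queries with noisy counts. Assuming that all privacy parameters are equal, they proved three things: the worst order places the BR mechanisms last, the position of a single BR mechanism does not matter, and two orders of one DP and two BR mechanisms can differ. They also introduced \emph{set-wise adaptive} composition, where the analyst spends a preregistered set of parameters in an adaptively selected order. They left optimal bounds for heterogeneous parameters to future work, and closed by asking whether an adaptively selected ordering of such parameters matters.

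The gaps in \cite{DDR,CR} are strict inequalities and come with no growth rate. They do not say how much a system could gain by enforcing a favorable order, or by accepting only batches. We answer this question in the worst case over parameters. Throughout, there are $k$ mechanisms, $n$ of which are BR, and we compare values of $\delta$ at the same $\eps_g$.

Our first contribution is the exact leading term when $n\geq1$ is fixed. The largest ratio between two orders is
\[
\left(\frac{n}{n+1}\right)^{n+1}\ln k+O_n(1);
\]
see Theorem~\ref{thm:exact}. For $n=1$ this is $\frac14\ln k+O(1)$, whereas the ratio is exactly $1$ for equal parameters. The leading term is already attained when all parameters lie in $[(1-1/\ln k)\eps,\eps]$, for any fixed $\eps>0$. Hence the single BR result of \cite{CR} does not extend to nearly equal parameters, even up to a constant factor.

Our next contribution is a bound that is uniform in $n$, $k$, and $\delta$. If $n\geq 1$, $L\geq2$, and the larger $\delta$ is at least $e^{-L}$, then the largest ratio is
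\[
\Theta\left(\sqrt{\min\{n,L\}}+\ln\min\{k,L\}\right);
\]
see Theorem~\ref{thm:main}. In both theorems, the examples compare two fixed orders, while the upper bound compares set-wise adaptive composition with non-adaptive composition. Thus, for small $\delta$, ordering and adaptivity together cost at most a factor $O(\sqrt{\ln(1/\delta)})$, whatever the number of mechanisms and their parameters. Our examples have a $\delta$ that is exponentially small in $k$, and the upper bound shows that a large ratio always requires a very small $\delta$.

We also address the closing question of \cite{CR}. For pure DP mechanisms alone, selecting the order adaptively gains nothing, which also follows from concurrent composition \cite{VW}. With BR mechanisms it can gain something. Theorem~\ref{thm:adaptiveorder} gives one DP parameter and four BR parameters for which the set-wise optimum exceeds that of every fixed order.

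A related line of work studies privacy filters, where the parameters are not preregistered \cite{RRUV,WRRW}. Recently, Regehr et al.\ \cite{RHL} and Tran et al.\ \cite{TKRH} showed that exact accounting can fail for filters, and \cite{RHL} bounds the failure by polylogarithmic factors in both $\eps_g$ and $\delta$. That model is different from ours, and our bounds leave $\eps_g$ unchanged. To our knowledge, neither an unbounded ordering gap nor a matching upper bound was known for DP and BR mechanisms.

Our proofs borrow three tools: the moment generating function bound for BR mechanisms from \cite[Section~7]{DDR}, Cram\'er's classical method of exponential tilting, and a coordinate swapping injection of Keller and Klein \cite{KK}.

\section{Preliminaries}

We first recall the two classes of mechanisms.

\begin{definition}[Dwork et al.\ \cite{DMNS}]
A mechanism $M$ is $(\eps,\delta)$-DP if $\Pr[M(x)\in S]\leq e^{\eps}\Pr[M(x')\in S]+\delta$ for all neighbors $x,x'$ and all events $S$. It is $\eps$-DP, or pure DP, if $\delta=0$.
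\end{definition}

\begin{definition}[Durfee and Rogers \cite{DR}, in the form of {\cite[Corollary~2.1]{DDR}}]
A mechanism $M$ is $\alpha$-BR if for all neighbors $x,x'$ there is a $t\in[0,\alpha]$ such that the log-likelihood ratio of $M(x)$ to $M(x')$ takes values in $[t-\alpha,t]$.
\end{definition}

A \emph{budget} $\cE$ is a list of DP parameters $\eps_1,\dots,\eps_m>0$ and BR parameters $\alpha_1,\dots,\alpha_n>0$. Its size is $m+n$. At each round, the analyst spends one unused parameter on a mechanism of that class and a pair of neighboring datasets. A hidden bit, the same in all rounds, decides which dataset of each pair is used.

\begin{definition}[Optimal Privacy Parameters]
Given $\cE$ and $\eps_g$, consider the least $\delta$ such that the view of every analyst is $(\eps_g,\delta)$-DP in the hidden bit. We denote it by $\dna$ if all choices are made in advance, by $\delta_\pi$ if the parameters are spent in a fixed order $\pi$ and everything else is adaptive, and by $\dset$ if the order is adaptive too.
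\end{definition}

Note that $\dna\leq\delta_\pi\leq\dset$. We will write these quantities as functions of the \emph{slack}
\[
y_0=\sum_i\eps_i+\sum_j\alpha_j-\eps_g .
\]
They are positive exactly when $y_0>0$, which we assume whenever we compare them. Let $h(y)=[1-e^{-y}]_+$, where $[z]_+=\max\{z,0\}$. This function is concave on $[0,\infty)$, and for $y\geq0$ and $t\geq 1$,
\begin{equation}\label{eq:h}
ye^{-y}\leq \frac{y}{1+y}\leq h(y)\leq y,\qquad h(ty)\leq t\,h(y).
\end{equation}
To each parameter we attach an operator on functions of the slack:
\begin{align*}
\sD_\eps F(y)&=\frac{F(y)+e^{-\eps}F(y-2\eps)}{1+e^{-\eps}},\\
\sB_{\alpha,s}F(y)&=\frac{h(s)}{h(\alpha)}F(y-s)+\left(1-\frac{h(s)}{h(\alpha)}\right)F(y-s-\alpha),
\qquad \sB_\alpha F=\max_{s\in[0,\alpha]}\sB_{\alpha,s}F .
\end{align*}
The next lemma restates the formulas of \cite{DDR} and \cite[Lemmas~4.1 and~5.1]{CR} with $s=\alpha-t$. We recall the argument, since it also covers the set-wise case.

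\begin{lemma}\label{lem:recursion}
If $\sO_1,\dots,\sO_{m+n}$ are the operators of $\cE$ in the order $\pi$, then $\delta_\pi=\sO_1\cdots\sO_{m+n}h$. Further, $\dset^{\cE}=\max_{\sO\in\cE}\sO\,\dset^{\cE\setminus\sO}$ with $\dset^{\emptyset}=h$, and
\[
\dna=\max_{s\in\prod_j[0,\alpha_j]}\sD_{\eps_1}\cdots\sD_{\eps_m}\sB_{\alpha_1,s_1}\cdots\sB_{\alpha_n,s_n}h .
\]
\end{lemma}
\begin{proof}
Let $P,Q$ be the two laws of the first outcome and let $R=dQ/dP$. The best $\delta$ after this first choice is the $P$-expectation of the optimal $\delta$ of the remaining rounds, with $e^{\eps_g}$ replaced by $e^{\eps_g}R$. The latter is a supremum of affine functions of $R$, so it is convex. We have $\E_PR=1$, and $R$ lies in $[e^{-\eps},e^{\eps}]$ or in $[e^{-t},e^{\alpha-t}]$. The expectation is therefore largest when $R$ takes only the two endpoint values, as it does for (generalized) randomized response. These two-point laws give $\sD_\eps$ and $\sB_{\alpha,\alpha-t}$. For $\dna$, apply the argument to one mechanism at a time, keeping the others fixed.
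\end{proof}

We will use the following probabilistic notation. The DP outcomes are independent bits $b_i$ with $\Pr[b_i=1]=e^{-\eps_i}\Pr[b_i=0]$, and they leave the slack
\[
Y=Y(b)=y_0-2\sum_i\eps_ib_i .
\]
Given $s$, the BR outcomes are independent bits $\beta_j$ with $P_s(\beta_j=0)=h(s_j)/h(\alpha_j)$, and they use up $X_s(\beta)=\sum_j(s_j+\alpha_j\beta_j)$. With $N_s(y)=\E_{P_s}h(y-X_s)$, which is nondecreasing in $y$, we have
\begin{equation}\label{eq:batch}
\dna=\max_s\E\,N_s(Y).
\end{equation}
We write $\E[Z;A]$ for $\E[Z\mathbf 1_A]$. The letters $c,C$ denote positive absolute constants that may change from line to line.

\section{Set-wise Adaptive Composition}\label{sec:setwise}

Let $V(y)$ be the set-wise optimum of the BR parameters alone, at slack $y$. The exchange argument of \cite[Proposition~1]{CR} extends to heterogeneous parameters, and shows that the analyst should spend the DP parameters first.

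\begin{lemma}\label{lem:dpfirst}
We have $\sB_\alpha\sD_\eps F\leq\sD_\eps\sB_\alpha F$ for every $F$, and $\dset=\E\,V(Y)$.
\end{lemma}
\begin{proof}
The operators $\sB_{\alpha,s}$ and $\sD_\eps$ are convolutions, so they commute. Hence $\sB_{\alpha,s}\sD_\eps F=\sD_\eps\sB_{\alpha,s}F\leq\sD_\eps\sB_\alpha F$. For the second claim, assume $m\geq1$, let $\sD=\prod_i\sD_{\eps_i}$, and use induction on the size of $\cE$. Starting with a DP parameter gives $\sD V$. Starting with $\alpha_j$ gives $\sB_{\alpha_j}\sD V_{-j}\leq\sD\sB_{\alpha_j}V_{-j}\leq\sD V$, where $V_{-j}$ omits $\alpha_j$.
\end{proof}

In particular, $\dset=\dna$ when $n=0$. When all BR parameters are equal, we write $\dfirst$ and $\dlast$ for $\delta_\pi$ with the BR mechanisms all first and all last, respectively. The mechanisms are adaptively selected in both cases, and for every $\pi$,
\[
\dna\leq\dfirst\leq\delta_\pi\leq\dlast=\dset .
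\]
With two distinct BR parameters, there may be no fixed order that attains $\dset$.

\begin{theorem}\label{thm:adaptiveorder}
There is a budget with one DP parameter and four BR parameters, and an $\eps_g>0$, such that $\dset>\max_\pi\delta_\pi$.
\end{theorem}

The BR parameters are proportional to $(\alpha,1,1,1)$ with $\alpha$ small. At one value of the slack, the small parameter must be spent first. At another value, spending it first is suboptimal. The DP outcome decides which of the two the analyst faces. The proof is in Appendix~\ref{app:order}.

\section{Lower Bounds on the Cost of Order}

We now construct budgets for which $\dlast$ is much larger than $\dfirst$. In this section all $n\geq1$ BR parameters equal $\alpha$, and $p=n+1$. We use two observations. First, taking every $s_j=y/p$ gives
\begin{equation}\label{eq:Vlower}
V(y)\geq h(y/p)^p/h(\alpha)^n\qquad\text{for }y\leq\alpha .
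\end{equation}
Second, a DP outcome with $Y\leq\alpha$ contributes to $\dfirst$ only if all the $\beta_j$ are zero. Along that one path, an analyst who has not yet seen any DP outcome uses a fixed vector $s$.

\subsection{Few BR Mechanisms}

An analyst who moves last can match $s$ to the scale of $Y$. We arrange for many scales of $Y$ to contribute equally, so that an analyst who moves first can serve only a few of them.

Fix $0<\gamma\leq\min\{\alpha,y_0\}$ and integers $r\geq1$ and $\ell\geq2^p$. Let $z_1,\dots,z_m$ list the numbers $\gamma j^{-1/p}$ for $2^p\leq j\leq\ell$, each repeated $r$ times. We set
\[
\eps_i=\frac{y_0-z_i}{2},\qquad \eps_g=\sum_i\eps_i+n\alpha-y_0 .
\]

\begin{lemma}\label{lem:scales}
Let $P_0=\Pr[b=0]$, $P_1=P_0e^{(\gamma-y_0)/2}$, and $Z=P_1r\gamma^p/h(\alpha)^n$. Then
\[
\dlast\geq Ze^{-\gamma}p^{-p}\ln(\ell/2^p),\qquad \dfirst\leq Zn^{-p}+P_0 .
\]
If $r=1$ and $y_0=\gamma$, then the term $P_0$ can be dropped.
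\end{lemma}
\begin{proof}
Note that $z_i\leq\gamma/2$. The outcome whose only nonzero bit is $b_i$ has $Y=z_i$ and probability $P_0e^{-\eps_i}\in[e^{-\gamma/2}P_1,P_1]$. Outcomes with two or more nonzero bits have $Y\leq0$. By \eqref{eq:h} and \eqref{eq:Vlower},
\[
\dlast\geq\frac{e^{-\gamma}P_1}{h(\alpha)^n}\sum_i\left(\frac{z_i}{p}\right)^p=Ze^{-\gamma}p^{-p}\sum_{j=2^p}^{\ell}\frac1j ,
\]
which gives the first bound.

For the second, let $s$ be the vector used on the path $\beta=0$, and let $x=\sum_js_j$. This path has probability at most $(x/n)^n/h(\alpha)^n$. At most $r(\gamma/t)^p$ of the $z_i$ exceed $t$, so the outcomes with one nonzero bit contribute at most
\[
\frac{(x/n)^n}{h(\alpha)^n}P_1\sum_i[z_i-x]_+\leq\frac{(x/n)^n}{h(\alpha)^n}P_1\int_x^\infty r\left(\frac\gamma t\right)^pdt=Zn^{-p}.
\]
The outcome $b=0$ contributes at most $P_0$. If $r=1$ and $y_0=\gamma$, it has $Y=\gamma$ and probability $P_1$. We may then add it to the list as the term $j=1$, and the same count holds.
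\end{proof}

\begin{prop}\label{prop:log}
Fix $n\geq1$ and let $\theta_n=(\frac n{n+1})^{n+1}$. For all large $k$, there is a budget of size at most $k$ with $n$ equal BR parameters, and an $\eps_g\geq0$, such that
\[
\dlast/\dfirst\geq\theta_n\ln k-O_n(1).
\]
For any fixed $\eps>0$, we can also require all parameters to lie in $[(1-1/\ln k)\eps,\eps]$, if we replace $O_n(1)$ by $O_{n,\eps}(\ln\ln k)$.
\end{prop}
\begin{proof}
For the first claim, apply Lemma~\ref{lem:scales} with $\alpha=y_0=\gamma=1/\ln k$, $r=1$, and $\ell=k$. For the second, take $\alpha=\eps$, $y_0=2\eps$, $\gamma=\eps/\ln k$, $r=\lceil(\ln k)^{p+1}\rceil$, and $\ell=\lfloor k/r\rfloor$. Then $P_0/Z=O_{n,\eps}(1/\ln k)$ and $\ln\ell=\ln k-O_n(\ln\ln k)$. In both cases $m\leq k-(2^p-1)\leq k-n$, and $\eps_g\geq0$ for large $k$.
\end{proof}

\subsection{Many BR Mechanisms}

When there are many BR mechanisms, an analyst who moves last can cheaply absorb a typical fluctuation of $Y$. This gives a polynomial gap with only two distinct parameters.

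\begin{prop}\label{prop:sqrt}
Let $n\geq64$ and $\eps\in(0,1]$. Take $n$ DP parameters equal to $\eps$ and $n$ BR parameters equal to $\alpha=2n\eps$. Then $\dlast\geq c\sqrt n\,\dfirst$ for some $\eps_g\geq0$. If $\eps=1$, then also $\dlast\geq2^{-2n-1}$.
\end{prop}
\begin{proof}
The function $h(z)e^{-z/\eps}$ has its maximum $M\geq\eps/(2e)$ at $\sigma=\ln(1+\eps)\in[\eps/2,\eps]$. Let $\tE$ denote expectation after reweighting the law of $b$ by $e^{Y/\eps}$. The bits are then independent with mean $q=1/(1+e^{2+\eps})\in[1/22,1/8]$. Choose $y_0=p\sigma+2n\eps q$. Then $y_0\leq\alpha$, so $\eps_g\geq 0$. The reweighted $Y$ has mean $p\sigma$ and variance at most $n\eps^2$.

Let $Z=M^p\,\E e^{Y/\eps}/h(\alpha)^n$. By \eqref{eq:Vlower},
\[
\dlast\geq Z\;\tE\left[\left(\frac{h(Y/p)e^{-Y/(p\eps)}}{M}\right)^p\right].
\]
By Chebyshev's inequality, $|Y/p-\sigma|\leq2\eps/\sqrt p\leq\eps/4$ with reweighted probability at least $3/4$. For $z\geq\eps/4$ we have $(\ln h)''(z)\geq-1/z^2\geq-16/\eps^2$. Taylor expansion at $\sigma$ shows that the integrand is at least $e^{-32}$ on this event, so $\dlast\geq cZ$.

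For the other order, $\prod_jh(s_j)\leq M^ne^{x/\eps}$ with $x=\sum_js_j$. Hence
\[
\dfirst\leq\frac ZM\sup_x\tE\left[h(Y-x)e^{-(Y-x)/\eps}\right].
\]
The variable $u=(Y-x)/\eps$ lives on a lattice of spacing $2$, and its binomial point masses are at most $C/\sqrt n$. The integrand is at most $\eps[u]_+e^{-u}$, whose sum over such a lattice is at most $C\eps$. Thus $\dfirst\leq CZ/\sqrt n$.

Finally, if $\eps=1$ then $h(\sigma)=1/2$, and the outcome $b=0$ gives $\dlast\geq2^{-n}2^{-p}$.
\end{proof}

\section{Comparing Adaptive and Non-adaptive Composition Bounds}\label{sec:upper}

We next show that these two constructions are the worst possible, up to a constant factor. The parameters are now arbitrary, with $n\geq1$ and $m+n\leq k$. We bound $V$ by a Chernoff bound $U$, and show that a batch analyst can recover $\E\,U(Y)$ at a cost governed by the spread of $\ln U(Y)$. We then bound that spread.

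\subsection{Tilting the BR Mechanisms}

Following \cite[Section~7]{DDR}, we maximize the moment generating function at each round. For $\lambda>0$, define
\[
M_j(\lambda)=\max_{s_j\in[0,\alpha_j]}\E_{P_s}e^{-\lambda(s_j+\alpha_j\beta_j)},\qquad
M_0(\lambda)=\max_zh(z)e^{-\lambda z}=\frac{\lambda^\lambda}{(\lambda+1)^{\lambda+1}},
\]
and
\[
\psi_j=\ln M_j,\qquad \psi=\sum_{j=0}^n\psi_j,\qquad U(y)=\inf_{\lambda>0}e^{\lambda y+\psi(\lambda)}.
\]

\begin{lemma}\label{lem:U}
We have $V\leq U\leq1$, and $U=0$ on $(-\infty,0]$. On $(0,\infty)$, the function $U$ is positive, continuous, strictly increasing, and log-concave. For $u\in(0,1)$, the function $U^{1/p}$ is concave on $\{U\geq u\}$ whenever $p\geq C\min\{n,\ln(1/u)\}$.
\end{lemma}

\begin{lemma}\label{lem:window}
For every $y>0$ there is an $\omega$ with $1\leq\omega\leq C\sqrt{\min\{n,1+\ln(1/U(y))\}}$ such that
\[
\E\big[U(Y);\ U(y)\leq U(Y)\leq e^\omega U(y)\big]\leq C\omega\,\dna .
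\]
\end{lemma}

The same $\omega$ appears in Lemma~\ref{lem:window} as the width of the window and as the price of covering it. The batch analyst in the proof perturbs the maximizers of the $M_j$ by one common random amount. This removes lattice effects, so we need no local limit theorem and no assumption on the $\alpha_j$. Both proofs are in Appendix~\ref{app:upper}.

\subsection{Swapping the DP Outcomes}

Given $d>0$, call an index $i$ \emph{heavy} if $2\eps_i>d$. Call an outcome $b$ \emph{light} if $b_i=0$ for all heavy $i$. The following injection is the one that Keller and Klein use to prove \cite[Lemma~1.13]{KK}. They also treat large and small weights separately \cite[Theorem~1.11]{KK}, as we do below.

\begin{lemma}\label{lem:swap}
On the pairs $(b,b')$ with $b'$ light and $Y(b)-Y(b')\geq d$, there is an injection $(b,b')\mapsto(\hat b,\hat b')$ that preserves $\Pr[b]\Pr[b']$ and satisfies $Y(\hat b)=Y(b)-\Delta$ and $Y(\hat b')=Y(b')+\Delta$ for some $\Delta=\Delta(b,b')\in[d,2d]$.
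\end{lemma}
\begin{proof}
The partial sums $\Delta_r=2\sum_{i\leq r}\eps_i(b_i'-b_i)$ end at $Y(b)-Y(b')\geq d$, and they increase by at most $d$ in each step. Take the first $r$ with $\Delta_r\geq d$, and exchange the first $r$ bits of $b$ and $b'$. For the new pair, $r$ is the first index whose partial sum is at most $-d$. So the map can be inverted.
\end{proof}

\begin{lemma}\label{lem:spread}
Suppose that $\bar U=\E\,U(Y)\geq e^{-L}$ with $L\geq2$. There are $0<y_-\leq y_+$ such that $U(y_-)\geq\bar U/4$, $\E[U(Y);y_-\leq Y\leq y_+]\geq\bar U/2$, and
\[
W:=\ln\frac{U(y_+)}{U(y_-)}\leq C\left(\sqrt{\min\{n,L\}}+\ln\min\{k,L\}\right).
\]
\end{lemma}
\begin{proof}
Define the probability measure $\mu(b)=\Pr[b]\,U(Y(b))/\bar U$, which is supported on $\{Y>0\}$. Let $y_-$ be the least $y$ with $\mu(Y\leq y)\geq1/4$, and let $y_+$ be the largest $y$ with $\mu(Y\geq y)\geq1/4$. The first two claims follow at once. We may assume $y_-<y_+$, and we set $d=(y_+-y_-)/3$ and $K=\min\{k,16\ln(16/\bar U)\}$. We may also assume $W\geq3\ln(8K)$, since otherwise we are done.

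We first show that
\begin{equation}\label{eq:light}
\mu(b\text{ is light},\ Y\leq y_-)\geq1/16 .
\end{equation}
Let $H$ be the number of heavy $i$ with $b_i=1$, and let $S=\sum_{i\text{ heavy}}e^{-\eps_i}\leq k$. Suppose that $0<Y(b)\leq y_-$ and $b_i=1$ for a heavy $i$. Resetting $b_i$ to zero multiplies $\Pr[b]$ by $e^{\eps_i}$. By log-concavity, it multiplies $U(Y)$ by at least $U(y_-+d)/U(y_-)\geq e^{W/3}$. Summing over $b$ and $i$ gives
\[
\E_\mu[H;\,Y\leq y_-]\leq Se^{-W/3}\leq S/(8K).
\]
If $S\leq K$, then $\mu(H\geq1,Y\leq y_-)\leq1/8$. Otherwise $K=16\ln(16/\bar U)\geq4$, and Markov's inequality gives $\mu(H>S/4,Y\leq y_-)\leq1/8$. In this case, since $\E H\geq S/2$, a Chernoff bound gives $\Pr[H\leq S/4]\leq e^{-S/16}\leq\bar U/16$, so $\mu(H\leq S/4)\leq1/16$. Either way, \eqref{eq:light} follows.

Now apply Lemma~\ref{lem:swap} to the pairs with $Y(b)\geq y_+$, $0<Y(b')\leq y_-$, and $b'$ light. By log-concavity, the swap multiplies $\mu(b)\mu(b')$ by at least
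\[
\Gamma=\min_{\Delta\in[d,2d]}\frac{U(y_+-\Delta)\,U(y_-+\Delta)}{U(y_+)\,U(y_-)} .
\]
By Lemma~\ref{lem:U}, $U^{1/p}$ is concave on $[y_-,y_+]$ for some $1\leq p\leq C\min\{n,L\}$. Write $g_\pm=U(y_\pm)^{1/p}$. Bounding $U^{1/p}$ from below by its chord, and using $\Delta/(3d)\in[1/3,2/3]$, we get
\[
\Gamma\geq\left(1+\frac29\cdot\frac{(g_+-g_-)^2}{g_+g_-}\right)^p\geq\left(1+\frac{2W^2}{9p^2}\right)^p\geq1+\frac{2W^2}{9p}.
\]
These pairs have $\mu\otimes\mu$ mass at least $1/64$, and their images have mass at most $1$. Hence $\Gamma\leq64$ and $W\leq17\sqrt p$.
\end{proof}

\subsection{The Tight Bound}

We can now prove the main result of this section.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $1\leq n\leq k$ and $L\geq2$, and put
\[
R(n,k,L)=\sqrt{\min\{n,L\}}+\ln\min\{k,L\}.
\]
For every budget of size at most $k$ with at most $n$ BR parameters, and every $\eps_g$ with $\dset\geq e^{-L}$,
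\[
\dset\leq C\,R(n,k,L)\,\dna .
\]
Conversely, for some such budget with equal BR parameters, and some $\eps_g\geq0$, we have $\dlast\geq e^{-L}$ and $\dlast\geq c\,R(n,k,L)\,\dfirst$.
\end{theorem}
\begin{proof}
There is nothing to prove for a budget with no BR parameter. Otherwise, Lemmas~\ref{lem:dpfirst} and~\ref{lem:U} give $e^{-L}\leq\dset\leq\bar U$. Take $y_\pm$ from Lemma~\ref{lem:spread}. Cover $[U(y_-),U(y_+)]$ by consecutive windows from Lemma~\ref{lem:window}, starting at $y_-$. Since $U(y_-)\geq e^{-L}/4$, each window has $1\leq\omega\leq C\sqrt{\min\{n,L\}}$. The widths $\omega$ of all but the last window sum to at most $W$. Therefore
\[
\dset\leq2\,\E[U(Y);y_-\leq Y\leq y_+]\leq C\left(W+\sqrt{\min\{n,L\}}\right)\dna ,
\]
which proves the upper bound.

For the converse, it suffices to match the larger of the two terms of $R$. If that term is at most a constant, use a single $1$-BR parameter with $\eps_g=0$, for which $\delta\geq h(1/2)^2/h(1)>1/5$. Otherwise, for the first term, use Proposition~\ref{prop:sqrt} with $\eps=1$ and $\lfloor\min\{n,L\}/3\rfloor$ parameters of each kind. For the second term, use Lemma~\ref{lem:scales} with one BR parameter, $\alpha=y_0=\gamma=r=1$, and $\ell=\lfloor\min\{k,L\}/2\rfloor$. There the outcome $b=0$ gives $\dlast\geq2^{-\ell}/5\geq e^{-L}$.
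\end{proof}

Letting $L\to\infty$, the largest ratio with no restriction on $\delta$ is $\Theta(\sqrt n+\ln k)$.

\section{The Exact Constant for Few BR Mechanisms}

For fixed $n$, a more careful use of Lemma~\ref{lem:swap} shows that Proposition~\ref{prop:log} is optimal up to an additive constant. In this section $p=n+1$, and $O(\cdot)$ may depend on $n$. We replace $U$ by the explicit function
\[
f(y)=h(y)\prod_{j=1}^n\min\left\{1,\frac{h(y)}{h(\alpha_j)}\right\}.
\]
It is strictly increasing on $[0,\infty)$, and $f(ty)\leq t^pf(y)$ for $t\geq1$ by \eqref{eq:h}.

\begin{lemma}\label{lem:f}
Let $y>0$, $J=\{j:\alpha_j\geq y\}$, $\nu=|J|$, and $\Pi=\prod_{j\in J}h(\alpha_j)$. Then
\begin{equation}\label{eq:Vupper}
V(y)\leq h\big(y/(\nu+1)\big)^{\nu+1}/\Pi\leq f(y).
\end{equation}
Further, with $w=p^p\dna$ and any $t\geq1$,
\begin{equation}\label{eq:weak}
f(y)\Pr[Y\geq y]\leq w,\qquad \E[f(Y);y\leq Y\leq ty]\leq t^pw .
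\end{equation}
\end{lemma}
\begin{proof}
For $I\subseteq J$ and $x\leq y$, let $G_I(x)=h(x/(|I|+1))^{|I|+1}/\prod_{j\in I}h(\alpha_j)$. If $j\in J\setminus I$, the outcome $\beta_j=1$ contributes nothing, so log-concavity of $h$ gives $\sB_{\alpha_j}G_I\leq G_{I\cup\{j\}}$. If $j\notin J$, monotonicity gives $\sB_{\alpha_j}G_I\leq G_I$. Induction in Lemma~\ref{lem:recursion} proves \eqref{eq:Vupper}.

For \eqref{eq:weak}, take $s_j=\min\{\alpha_j,y/p\}$. The outcome $\beta=0$ gives $N_s(y)\geq f(y/p)\geq p^{-p}f(y)$. The first inequality now follows from \eqref{eq:batch}, and the second follows from the first.
\end{proof}

\begin{lemma}\label{lem:range}
Either $\E f(Y)\leq w$, or there are $0<y_-\leq y_+$ with $f(y_+)=kf(y_-)$ and
\[
\E[f(Y);Y\notin(y_-,y_+]]=O(w).
\]
\end{lemma}
\begin{proof}
Suppose that $\E f(Y)>w$. Let $y_+$ be the largest value of $Y$ with $\E[f(Y);Y\geq y_+]\geq w$, and let $d=y_+/3$. Then $\E[f(Y);Y>y_+]<w$, so $\E[f(Y);Y\geq d]\leq(1+3^p)w$ by \eqref{eq:weak}.

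We bound $\Pr[Y>0]$. If $Y(b)>0$ and $b$ is not light, resetting one heavy bit gives a more likely outcome with $Y>d$. So these outcomes have total probability at most $k\Pr[Y\geq d]$. Next, pair each light $b'$ that has $0<Y(b')<d$ with each $b$ that has $Y(b)\geq y_+$. After the swap, $Y(\hat b')\geq d$ and $Y(\hat b)\geq Y(b)/3\geq d$. Hence
\[
w\Pr[b\text{ is light},\ 0<Y<d]\leq3^p\,\E[f(Y);Y\geq d]\Pr[Y\geq d]=O(w)\Pr[Y\geq d].
\]
Together with \eqref{eq:weak}, this gives $\Pr[Y>0]=O(k)\Pr[Y\geq d]=O(kw/f(y_+))$. If $f(y_-)=f(y_+)/k$, then $\E[f(Y);Y\leq y_-]\leq f(y_-)\Pr[Y>0]=O(w)$.
\end{proof}

\begin{theorem}\label{thm:exact}
Fix $n\geq1$. Over all budgets of size at most $k$ with $n$ BR parameters, and all $\eps_g\geq0$ with positive slack, both
\[
\sup\frac{\dset}{\dna}\qquad\text{and}\qquad\sup\frac{\max_\pi\delta_\pi}{\min_\pi\delta_\pi}
\]
are equal to $(\frac n{n+1})^{n+1}\ln k+O_n(1)$. If all parameters must lie in $[(1-1/\ln k)\eps,\eps]$ for a fixed $\eps>0$, the same holds as $k\to\infty$ with error $O_{n,\eps}(\ln\ln k)$.
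\end{theorem}
\begin{proof}
By Proposition~\ref{prop:log}, it suffices to show $\E\,V(Y)\leq(\theta_n\ln k+O(1))\dna$. By \eqref{eq:Vupper} and Lemma~\ref{lem:range}, we need only consider $Y\in(y_-,y_+]$. We may also discard $Y>1$, because $\Pr[Y\geq1]\leq w/f(1)\leq w/h(1)^p$. Cut the remaining range at the points $\alpha_j$ into at most $n+1$ intervals $(a,a']$. On each of them, $J$, $\nu$, and $\Pi$ are constant, $f(y)=h(y)^{\nu+1}/\Pi$, and $\alpha_j\leq a$ for $j\notin J$.

If $\nu=0$, take every $s_j=\alpha_j$. Then $N_s(y)\geq h(y-na)\geq f(y)/2$ for $y\geq2na$. By \eqref{eq:batch} and \eqref{eq:weak}, this interval contributes $O(w)$.

If $\nu\geq1$, then for $x\in[a,a']$ define $s(x)$ by $s_j=x/\nu$ for $j\in J$ and $s_j=\alpha_j$ otherwise. By \eqref{eq:h},
\[
N_{s(x)}(y)\geq e^{-y}(x/\nu)^\nu[y-na-x]_+/\Pi .
\]
For $y\in(a,a']$ we have $\int_a^{a'}x^{\nu-1}[y-na-x]_+\,dx\geq\frac{[y-na]_+^{\nu+1}}{\nu(\nu+1)}-a^\nu y$, and so
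\[
\int_a^{a'}N_{s(x)}(y)\frac{dx}x\geq\big(1-O(y+a/y)\big)\frac{y^{\nu+1}}{\nu^{\nu+1}(\nu+1)\Pi}.
\]
We compare this with \eqref{eq:Vupper}, using $y\leq2h(y)$ for $y\leq1$, and obtain
\[
V(y)\leq(\nu+1)\theta_\nu\int_a^{a'}N_{s(x)}(y)\frac{dx}x+O(y+a/y)f(y).
\]
Summing \eqref{eq:weak} over the blocks $[2^ia,2^{i+1}a]$ gives $\E[(Y+a/Y)f(Y);a<Y\leq1]=O(w)$. Therefore
\[
\E[V(Y);a<Y\leq a']\leq\left((\nu+1)\theta_\nu\ln\frac{a'}a+O(1)\right)\dna\leq\left(\theta_n\ln\frac{f(a')}{f(a)}+O(1)\right)\dna ,
\]
where we used that $\theta_\nu$ increases with $\nu$. Over all the intervals, the terms $\ln(f(a')/f(a))$ sum to at most $\ln(f(y_+)/f(y_-))=\ln k$.
\end{proof}

\section{Conclusion}

We have determined, in the worst case over parameters, how much $\delta$ can be reduced by restricting the order or the adaptivity of pure DP and BR mechanisms. There are two sources of loss. A single BR mechanism can adapt to the scale of the remaining slack, which is worth a logarithmic factor. Many BR mechanisms can absorb its fluctuations, which is worth a square root factor. Theorem~\ref{thm:main} shows that the two losses add rather than multiply.

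Some questions remain. We have not optimized the constants in Theorem~\ref{thm:main}, and those from our proof are too large for numerical accounting. Further, Theorem~\ref{thm:adaptiveorder} gives only a strict inequality. Is $\dset/\max_\pi\delta_\pi$ bounded by an absolute constant?

\appendix

\section{Omitted Proofs of Section~\ref{sec:setwise}}\label{app:order}

\begin{proof}[Proof of Theorem~\ref{thm:adaptiveorder}]
Multiply the BR parameters $(\alpha,1,1,1)$ and the slack by $\eta$, and divide the value of each order by $\eta$. As $\eta\to0$, we have $h(\eta y)/\eta\to[y]_+$ and $h(\eta s)/h(\eta\alpha)\to s/\alpha$, uniformly on compact sets. So the values converge to those of the recursion with $[\cdot]_+$ in place of $h$. Let $x$ be the slack minus the sum of the unused BR parameters, and let $q=s/\alpha$. In these variables, the limiting operator is
\[
\sC_\alpha F(x)=\max_{q\in[0,1]}\big\{qF(x+\alpha-\alpha q)+(1-q)F(x-\alpha q)\big\}.
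\]
This is the greatest height at $x$ of a chord of $F$ over an interval $[l,l+\alpha]$ that contains $x$. We call $q=(x-l)/\alpha$ the weight of the chord.

There are four orders of the BR parameters. We will find $\alpha$ and $x_1<x_2<0$ such that $(\alpha,1,1,1)$ is the only best order at $x_1$ and is not a best order at $x_2$. These strict inequalities persist for small $\eta>0$. We then add the DP parameter $\eta(x_2-x_1)/2$ and set $\eps_g=-\eta(x_1+x_2)/2$, so that the two values of $Y$ correspond to $x_1$ and $x_2$. By Lemma~\ref{lem:dpfirst}, some best fixed order has the DP parameter first. Its BR part is strictly below $V$ at one of the two values of $Y$, which proves the theorem.

\paragraph{The first point.} Let $x_1=-5/2$, so the slack is $1/2+\alpha\leq1$. A round with parameter $1$ then contributes only through the outcome $\beta_j=0$. Suppose that $r-1$ such rounds follow the $\alpha$ round, where $r\in\{1,2,3,4\}$. Their value at slack $z$ is $([z]_+/r)^r$. With the $\alpha$ round included, Taylor expansion gives the value
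\[
(z/r)^r\left(1+\frac{r(r-1)\alpha^2}{8z^2}\right)+O(\alpha^3)
\]
at slack $z+\alpha$, uniformly for $z$ bounded away from zero. If $r=4$, then $z=1/2$. Otherwise the $4-r$ earlier rounds multiply this value by $(\frac{1/2-z}{4-r})^{4-r}$ and maximize over $z\leq1/2$. At $\alpha=0$, the unique maximizer is $z=r/8$. So in all four cases the value is
\[
8^{-4}\left(1+8(1-1/r)\alpha^2+o(\alpha^2)\right),
\]
and $r=4$ is strictly best for small $\alpha$.

\paragraph{Optimal chords.} Let $F$ be continuously differentiable, with $F''\geq0$ piecewise continuous and $I(l)=\int_l^{l+\alpha}F''>0$. Define
\[
q(l)=\frac1{\alpha I(l)}\int_l^{l+\alpha}(l+\alpha-t)F''(t)\,dt,\qquad\chi(l)=l+\alpha q(l).
\]
The derivative in $l$ of the height of the chord at $x$ is $(x-\chi(l))I(l)/\alpha$. So if $\chi(l)=x$ and $\chi$ is strictly increasing on $[x-\alpha,x]$, then $[l,l+\alpha]$ is the unique optimal chord, and its weight is $q(l)$. Differentiating,
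\begin{equation}\label{eq:chi}
\chi'(l)=2-\frac{q(l)F''(l+\alpha)+(1-q(l))F''(l)}{I(l)/\alpha}.
\end{equation}

\paragraph{The three equal parameters.} One round with parameter $1$ has value $[x+1]_+^2/4$ for $x\leq1$. For $x\leq0$, its chord of length $1$ and weight $q$ has height $q[x+2-q]_+^2/4$ if $q\geq x+1$, and $((x+1)^2+q(1-q))/4$ otherwise. Hence two rounds have value
\[
g(x)=\begin{cases}[x+2]_+^3/27&\text{if }x\leq-1/2,\\ (x+1)^2/4+1/16&\text{if }-1/2\leq x\leq0.\end{cases}
\]
This function is continuously differentiable, and $g''$ jumps from $1/3$ to $1/2$ at $-1/2$.

Consider chords of $g$ of length $1$. For $l\in[-13/6,-2]$ we have $q(l)=(l+3)/3$ and $\chi'=4/3$. For $l\in[-2,-1]$ we have $q(l)\leq1/2$, since $g''$ is nondecreasing. Also $2(t+2)/9\leq g''(t)\leq(t+2)/3$ on $[-2,0]$, so the fraction in \eqref{eq:chi} is at most $3/2$. Thus $\chi$ is strictly increasing on $[-13/6,-1]$.

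At $l=-3/2$ we find $I=2/9$, $q=5/12$, and $\chi=x^*:=-13/12$. By \eqref{eq:chi}, $\chi'$ has left limit $13/12$ and right limit $37/48$ there. Let $G=\sC_1g$, and let $Q(x)=x-\chi^{-1}(x)$ be the optimal weight for $x$ near $x^*$. With $l=\chi^{-1}(x)$, we have $G'(x)=g(l+1)-g(l)$ and $G''(x)=I(l)/\chi'(l)$. Therefore
\[
Q'(x^*-)=\frac1{13},\qquad Q'(x^*+)=-\frac{11}{37},\qquad\frac{G''(x^*+)}{G''(x^*-)}=\frac{52}{37}.
\]

\paragraph{The second point.} Since $Q$ has a strict local maximum at $x^*$, for small $\alpha$ there is an $l\in(x^*-\alpha,x^*)$ with $Q(l)=Q(l+\alpha)=:Q_0$. The one-sided derivatives give $(x^*-l)/\alpha\to143/180$ as $\alpha\to0$.

Now consider chords of $G$ of length $\alpha$. Near $x^*$, the function $G''$ varies by a factor less than $2$, so the corresponding $\chi$ is strictly increasing by \eqref{eq:chi}. Hence $[l,l+\alpha]$ is the optimal chord at $x_2:=l+\alpha q_0$, where $q_0$ is $q(l)$ computed for $G$. The upward jump of $G''$ stays in the interior of the rescaled chord, so $q_0$ tends to a limit strictly below $1/2$.

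The optimal analyst for the order $(\alpha,1,1,1)$ at $x_2$ thus uses the weight $Q_0$ in round two, whatever happens in round one. In other words, $\sC_\alpha\sC_1g(x_2)=\E\,g(x_2+\xi+\xi')$, where $\xi$ and $\xi'$ are independent centered two-point variables with ranges $\alpha$ and $1$ and weights $q_0$ and $Q_0$. We claim that
\[
\sC_1\sC_\alpha g(x_2)\geq\E\,\sC_\alpha g(x_2+\xi')>\E\,g(x_2+\xi'+\xi).
\]
Only strictness needs proof. With probability $1-Q_0>0$, we have $x_2+\xi'=x_2-Q_0$, which tends to $-3/2$. There $g''$ is continuous and positive, so the weight of any stationary chord of length $\alpha$ tends to $1/2$. For small $\alpha$, the weight $q_0\in(0,1)$ is therefore not optimal at this point. So $(1,\alpha,1,1)$ is strictly better than $(\alpha,1,1,1)$ at $x_2$.
\end{proof}

\section{Omitted Proofs of Section~\ref{sec:upper}}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:U}}

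\begin{proof}
We have $h(y)\leq M_0(\lambda)e^{\lambda y}$, and the monotone operator $\sB_{\alpha_j}$ multiplies the function $e^{\lambda y}$ by $M_j(\lambda)$. So $V\leq U$ by induction. Since $e^{\psi(\lambda)}\leq M_0(\lambda)\leq1/(\lambda+1)$, we get $U\leq1$, and $U(y)=0$ for $y\leq0$.

We now compute $M_j$, writing $\alpha=\alpha_j$. The quantity being maximized is
\[
\frac{h((\lambda+1)\alpha)\,e^{-\lambda s}-h(\lambda\alpha)\,e^{-(\lambda+1)s}}{h(\alpha)} .
\]
Its maximizer $s_j$ over $\R$ is given by
\begin{equation}\label{eq:s}
e^{-s_j}=\frac{\int_0^\alpha e^{-z}e^{-\lambda z}\,dz}{\int_0^\alpha e^{-\lambda z}\,dz},
\end{equation}
and $0<s_j\leq\alpha/2$ by Jensen's inequality. Substituting gives $\psi_j(\lambda)=\phi(\lambda+1)-\phi(\lambda)-\phi(1)$, where $\phi(\lambda)=\lambda\ln\frac{h(\lambda\alpha)}{\lambda\alpha}$. With $u=\lambda\alpha/2$, direct differentiation gives
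\[
\phi'''(\lambda)=\frac{\alpha^2}4\left[\left(\frac1{u^2}-\frac1{\sinh^2u}\right)+\frac{2(u\coth u-1)}{\sinh^2u}\right].
\]
The bracket is positive and continuous. It tends to $1$ as $u\to0$ and is asymptotic to $u^{-2}$ as $u\to\infty$. So it is within constant factors of $(1+u)^{-2}$. Integrating over $[\lambda,\lambda+1]$, we obtain
\begin{equation}\label{eq:kappa}
\frac c{\kappa_j}\leq\psi_j''(\lambda)\leq\frac C{\kappa_j},\qquad\kappa_j=\left(\lambda+\frac2{\alpha_j}\right)\left(\lambda+1+\frac2{\alpha_j}\right).
\end{equation}
Since $\psi_0'=\ln\frac\lambda{\lambda+1}$, this also holds for $j=0$ with $\kappa_0=\lambda(\lambda+1)$. In particular, $\lambda^2\psi''(\lambda)\leq Cn$.

For $j\geq1$, the function $\psi_j$ is convex and decreasing, extends smoothly to $\psi_j(0)=0$, and is at least $-\ln\lambda-O(1)$ for large $\lambda$, as we see by taking $s=1/\lambda$. Hence $\psi_j'\to0$ as $\lambda\to\infty$, and $\psi'$ increases from $-\infty$ to $0$. Also $\lambda\psi'-\psi\to0$ as $\lambda\to0$. Because each $\kappa_j$ increases with $\lambda$, \eqref{eq:kappa} gives
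\begin{equation}\label{eq:rate}
\lambda\psi'(\lambda)-\psi(\lambda)=\int_0^\lambda t\,\psi''(t)\,dt\geq c\lambda^2\psi''(\lambda).
\end{equation}

For $y>0$, the infimum that defines $U(y)$ is attained at the unique $\lambda$ with $\psi'(\lambda)=-y$. At that point $(\ln U)'=\lambda$ and $(\ln U)''=-1/\psi''(\lambda)$, so $U$ is strictly increasing and log-concave. Moreover, $(U^{1/p})''\leq0$ exactly when $p\geq\lambda^2\psi''(\lambda)$. The left side of \eqref{eq:rate} equals $\ln(1/U(y))$, so $\lambda^2\psi''(\lambda)\leq C\min\{n,\ln(1/U(y))\}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:window}}

\begin{proof}
For $\lambda>0$, let $s$ be the vector of maximizers in \eqref{eq:s}. All sums and products below are over $1\leq j\leq n$. Define
\[
d_j=\frac\lambda{\kappa_j}\leq1,\qquad v=\sum_j\lambda d_j=\sum_jd_j^2\kappa_j\leq n,\qquad\omega=\sqrt{1+v}.
\]
Let $\widetilde P(\beta)=P_s(\beta)e^{-\lambda X_s(\beta)}/\prod_jM_j(\lambda)$. This is a product measure, and we write $\tE$ for its expectation. The function $t\mapsto\psi_j(t)-\ln\E_{P_s}e^{-t(s_j+\alpha_j\beta_j)}$ is nonnegative and vanishes at $t=\lambda$. Its first two derivatives there, together with \eqref{eq:kappa}, give
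\begin{equation}\label{eq:moments}
\bar x:=\tE X_s=-\sum_j\psi_j'(\lambda),\qquad\tE\big[\lambda^2(X_s-\bar x)^2\big]\leq Cv .
\end{equation}

\paragraph{Perturbing the maximizers.} For $\tau\in[0,1/2]$, let $s_j(\tau)=s_j-\ln(1-\tau d_j)$. This multiplies the probability of $\beta_j$ by $1+\tau d_j\zeta_j$, where
\[
\zeta_j=\frac1{e^{s_j}-1}\ \text{ if }\beta_j=0,\qquad\zeta_j=-\frac1{h(\alpha_j-s_j)}\ \text{ if }\beta_j=1 .
\]
The first order condition for $s_j$ says that $\tE\zeta_j=\lambda$. From $s_j\leq\alpha_j/2$ and \eqref{eq:h}, we get $\zeta_j\geq-1-2/\alpha_j$. From \eqref{eq:s} and the concavity of $h$,
\[
\frac1{e^{s_j}-1}-\lambda=\frac{\int_0^{\alpha_j}(h'(z)-\lambda h(z))e^{-\lambda z}dz}{\int_0^{\alpha_j}h(z)e^{-\lambda z}dz}=\frac{h(\alpha_j)e^{-\lambda\alpha_j}}{\int_0^{\alpha_j}h(z)e^{-\lambda z}dz}\leq\frac2{\alpha_j}.
\]
So $\zeta_j\in[-1-2/\alpha_j,\lambda+2/\alpha_j]$. It follows that $d_j|\zeta_j|\leq1$. Both perturbed probabilities are then positive, so $s_j(\tau)\in(0,\alpha_j)$. It also follows that $\tE\zeta_j^2\leq\lambda^2+\frac2{\alpha_j}(\lambda+1+\frac2{\alpha_j})\leq\kappa_j$.

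Let $\rho_\tau(\beta)=\prod_j(1+\tau d_j\zeta_j)(1-\tau d_j)^\lambda$. This is the factor by which the perturbation changes $P_s(\beta)e^{-\lambda X_s(\beta)}$. Since $\ln(1+t)\geq t-t^2$ for $|t|\leq1/2$,
\begin{equation}\label{eq:rho}
\ln\rho_\tau\geq\tau\sum_jd_j(\zeta_j-\lambda)-\tau^2\Big(\sum_jd_j^2\zeta_j^2+v\Big).
\end{equation}
By \eqref{eq:moments} and the inequalities of Chebyshev and Markov, there is an absolute constant $A\geq1$ such that the event $\mathcal G$ on which
\[
\lambda|X_s-\bar x|\leq A\omega,\qquad\Big|\sum_jd_j(\zeta_j-\lambda)\Big|\leq A\omega,\qquad\sum_jd_j^2\zeta_j^2\leq A\omega^2
\]
has $\widetilde P(\mathcal G)\geq1/2$.

\paragraph{Choosing the tilt.} We choose $\lambda$ so that $\lambda(y-\bar x)=(A+2)\omega$. Such a $\lambda$ exists by continuity: the left side tends to $0$ as $\lambda\to0$ and to $\infty$ as $\lambda\to\infty$, while $1\leq\omega\leq\sqrt{n+1}$. Since $\bar x\leq-\psi'(\lambda)$, \eqref{eq:kappa} and \eqref{eq:rate} give
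\[
\ln U(y)\leq\lambda y+\psi(\lambda)\leq(A+2)\omega-cv .
\]
As $v=\omega^2-1$, we get $\omega^2\leq C(1+\ln(1/U(y)))$. This proves the stated bound on $\omega$.

\paragraph{Covering the window.} Let $y'\in[y,y+\omega/\lambda]$ and $z_\tau=\lambda(y'-X_{s(\tau)})$. For $z\geq1$ we have $h(z/\lambda)\geq1/(\lambda+1)\geq M_0(\lambda)$. Therefore
\[
N_{s(\tau)}(y')=e^{\lambda y'}\prod_jM_j(\lambda)\cdot\tE\big[\rho_\tau e^{-z_\tau}h(z_\tau/\lambda)\big]\geq e^{\lambda y'+\psi(\lambda)}\,\tE\big[\rho_\tau e^{-z_\tau};z_\tau\geq1\big].
\]
Let $A'=2A+3$. On $\mathcal G$ we have $2\leq z_0\leq A'\omega$. If $\omega\leq4A'$, we take $\tau=0$, and the last expectation is at least a constant.

Otherwise $v\geq\omega^2/2$, and we take $\tau$ uniform on $[0,T]$ with $T=2A'/\omega\leq1/2$. For each fixed $\beta$, the derivative of $z_\tau$ in $\tau$ lies in $[-2v,-v]$. So on $\mathcal G$ we have $z_T\leq0$, and $z_\tau\in[1,2]$ with probability at least $1/(2vT)\geq1/(4A'\omega)$ over $\tau$. Further, $\rho_\tau\geq c$ on $\mathcal G$ by \eqref{eq:rho}.

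In both cases, the law of $\tau$ does not depend on $y'$, and
\[
\E_\tau N_{s(\tau)}(y')\geq\frac c\omega\,e^{\lambda y'+\psi(\lambda)}\qquad\text{for }y'\in[y,y+\omega/\lambda].
\]
The exponential is at least $U(y')$, and at the right endpoint it is at least $e^\omega U(y)$. Since $N_{s(\tau)}$ is nondecreasing, we conclude that
\[
\E_\tau N_{s(\tau)}(y')\geq\frac c\omega\min\{U(y'),e^\omega U(y)\}\qquad\text{for all }y'\geq y .
\]
Setting $y'=Y$, taking expectations, and applying \eqref{eq:batch} for each $\tau$ proves the lemma.
\end{proof}

\end{document}
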